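# The Number of Rounds Needed to Split a Pair of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We regard a splitting method for $0\in A(x)+B(x)$ in $\mathbb R^d$ as an exchange between two parties, each of which knows one maximal monotone operator completely and may perform any computation on it. Suppose that a primal-dual solution lies in the unit ball, that residuals $\epsilon\le 1/40$ are sought, and that the message length lies between $Cd^2\log(d/\epsilon)$ and $2^{d^{o(1)}}$ bits. We prove that the worst-case number of rounds is $\min\{1/\epsilon,\sqrt d\log(1/\epsilon)\}$, up to a factor $d^{o(1)}$. The new part is the lower bound. It allows randomization, assumes no oracle model, and already holds for normal cones of polyhedra. The same construction shows that streaming linear programming in $d$ variables, with memory polynomial in $d$, requires $d^{1/2-\eta}$ passes for every fixed $\eta>0$. This matches the exponent attained by interior-point methods.

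## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on $\mathbb R^d$. A *splitting* method solves

$$0\in A(x)+B(x) \tag{1}$$

through calculations that involve one operator at a time. The Douglas-Rachford method [11] uses resolvents with a common, fixed parameter. Eckstein and Svaiter [5] showed that arbitrary points $(y,a)\in\operatorname{Gph}(A)$ and $(x,b)\in\operatorname{Gph}(B)$ yield a linear inequality valid on the extended solution set

$$S_{\rm e}(A,B)=\{(z,w)\mid w\in B(z),\ -w\in A(z)\}.$$

Their projective methods may therefore use a different parameter for every operator and iteration, and they left open what this freedom gains. We ask how much *any* freedom in treating the separate operators can gain. Throughout, $S_{\rm e}(A,B)$ meets the closed unit ball, and the task is to find graph points with

$$\|x-y\|\le\epsilon,\qquad \|a+b\|\le\epsilon. \tag{2}$$

Convergence rates for projective splitting appear in [8, 13]. Halpern's iteration for the composed reflected resolvents achieves (2) in $O(1/\epsilon)$ steps [10]. If one may instead construct a self-concordant barrier for each operator, the theory of [16] gives $O(\sqrt d\log(d/\epsilon))$ steps. One might hope for a polylogarithmic count by exchanging still richer information, such as high derivatives or large, carefully selected bundles of cuts.

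*Oracle lower bounds* do not exclude this possibility. They cover fixed-point and proximal evaluations [19, 22], and polynomially many simultaneous subgradient queries [4, 14]. However, they depend on the algorithm's inability to inspect the operators. The multi-round bounds of Arjevani and Shamir [1] restrict how iterates are formed, and their hard functions are quadratics, which can be described by $O(d^2)$ numbers.

*Communication lower bounds* allow arbitrary local computation. Those of [20, 21] concern the total number of bits, and say nothing about rounds once a single message may exceed that total. The closest earlier work we know is by Assadi, Karpov, and Zhang [3]. They prove a tradeoff between rounds and communication for two-dimensional linear programs, which forces a number of rounds at most logarithmic in the number of constraints. Polynomial pass bounds are known for certain graph problems with subquadratic memory [2].

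This paper determines the number of rounds up to a subpolynomial factor. Let $\mathcal R(d,\epsilon,s)$ be the least number of rounds in which a randomized method with $s$-bit messages can achieve (2). With logarithms in base 2, put

$$k_*=\sqrt d\;2^{-8\sqrt{\log d\,\log\log s}}. \tag{3}$$

For $d$ sufficiently large, $\epsilon\le1/40$, $s\ge Cd^2\log(d/\epsilon)$, and $k_*\ge2$, we prove

$$c\min\left\{\frac1\epsilon,\ k_*\,\frac{\log(d/\epsilon)}{\log d}\right\}\ \le\ \mathcal R(d,\epsilon,s)\ \le\ C\min\left\{\frac1\epsilon,\ \sqrt d\,\log\frac d\epsilon\right\}, \tag{4}$$

where $c,C>0$ are absolute constants. If $s\le 2^{d^{o(1)}}$, then $k_*=d^{1/2-o(1)}$. Thus a fixed-parameter resolvent method is optimal up to a constant when $1/\epsilon\le k_*$. At higher accuracy, a barrier method is optimal up to a factor $d^{o(1)}$.

Section 2 describes the model and recalls why following a chain of pointers takes many rounds. Section 3 contains the main construction, which represents a chain of length $k$ by linear inequalities in roughly $k^2$ variables. Section 4 derives the lower bound in (4). Section 5 assembles the upper bound from known methods, and then treats streaming linear programming and smooth convex minimization.

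## 2 A generic two-party splitting framework

We name each party after the operator it holds.

**Algorithm 1 (Generic splitting protocol)** *Given:*

- *An operator $A$ known to party $A$, and an operator $B$ known to party $B$*
- *A message length $s$, a number of rounds $R$, and a shared random seed.*

*Execute:*

1. *In each of $R$ rounds, each party forms an $s$-bit message as an arbitrary function of its operator, the seed, and the earlier messages. The two messages are then exchanged.*
2. *From the information available to it, party $A$ selects $(y,a)\in\operatorname{Gph}(A)$. Likewise, party $B$ selects $(x,b)\in\operatorname{Gph}(B)$.*

We define $\mathcal R(d,\epsilon,s)$ as the least $R$ for which some such protocol achieves (2) with probability at least $2/3$, for every pair whose extended solution set meets the unit ball. Some limit on messages is necessary, since one real number can encode an entire closed graph.

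Our hard problems encode *pointer chasing*. Let $N$ be the power of two with $s^6\le N<2s^6$, and write $[N]=\{1,\dots,N\}$. Given tables $f_0,\dots,f_{K-1}:[N]\to[N]$, set

$$v_0=1,\qquad v_{t+1}=f_t(v_t). \tag{5}$$

Party $A$ holds the tables with even index and party $B$ those with odd index. The following lemma is a version of a theorem of Nisan and Wigderson [17]. We include the standard argument.

**Lemma 1** *Let $s\ge100$ and $K\le s$. Suppose that, for all tables, party $B$ can guess the parity of $v_K$ with probability at least $2/3$ after $R$ rounds of $s$-bit messages. Then $R\ge K-1$.*

**Proof.** Suppose $R\le K-2$. Let $B$ announce its guess, and pad the protocol to $K-1$ rounds. Draw all table entries independently and uniformly, and fix a seed for which the success probability is at least $2/3$.

Let $Z_t$ consist of $v_1,\dots,v_t$ and the messages of the first $t$ rounds. Fixing $Z_t$ imposes separate conditions on the two inputs, so they remain independent given $Z_t$. Let $\delta_t$ be the expected total variation distance between the law of $v_{t+1}$ given $Z_t$ and the uniform law. Then $\delta_0=0$.

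For $t\le K-2$, let $Y$ consist of $Z_t$ and the message sent in round $t+1$ by the holder of $f_{t+1}$. The rest of $Z_{t+1}$ is determined by $Z_t$ and the other party's input. Hence $f_{t+1}$ has the same law given $Z_{t+1}$ as given $Y$. Also, $v_{t+1}$ has the same law given $Y$ as given $Z_t$. If $\tau(Y,v)$ denotes the distance from uniform of the law of $f_{t+1}(v)$ given $Y$, it follows that

$$\delta_{t+1}=\mathbb E\,\tau(Y,v_{t+1})\le\delta_t+\frac1N\sum_{v\in[N]}\mathbb E\,\tau(Y,v).$$

Since the table entries are independent, their mutual informations with $Y$ satisfy

$$\sum_v I(f_{t+1}(v);Y)\le H(Y)\le K(2s+\log N)\le3s^2.$$

The inequalities of Pinsker and Jensen now give $\delta_{t+1}\le\delta_t+\sqrt{3s^2/N}$. Thus $\delta_{K-1}\le\sqrt3/s<1/6$. The guess is a function of $Z_{K-1}$, so it succeeds with probability at most $1/2+\delta_{K-1}<2/3$, a contradiction. □

## 3 Linear separators for paths

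We wish to place the vertices of a layered graph in Euclidean space so that every path has a linear separator. The separator should be constant along the path, and should increase along every arc that starts off the path.

Nearly orthogonal vectors accomplish this in dimension about $k^3\log N$. Each of the $k$ layers needs about $k^2\log N$ coordinates to keep its error below $1/k$. To save a factor of nearly $k$, we divide each layer into at most $k$ orthogonal slots. We arrange that a stray path can only rarely share a slot with the true path, so that much larger errors are tolerable within a slot. The slots come from graphs of low-degree polynomials, as in the designs of [18], used here at several time scales at once.

Let $k,r\ge2$ be powers of two, and set

$$h=\lceil\log k/\log r\rceil,\qquad D=h\log N,\qquad \Lambda=2r(D+1)^{h-1}.$$

Write each time $t\in\{0,\dots,k-1\}$ in base $r$ as $(t_1,\dots,t_h)$, with the most significant digit first. The admissible values of $t_1$ are those below $k/r^{h-1}$, and those of the other digits are $0,\dots,r-1$. We also identify digits with elements of the field $\mathbb F_r$.

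A *label* at time $t$ is a tuple $\ell=(t;i_1,\dots,i_h)$ with entries $i_j\in[N]$. Suppose that $t\le k-2$ and that $t$ and $t+1$ share exactly $j$ leading digits. For $v\in[N]$, define the *successor*

$$\ell[v]=(t+1;\,i_1,\dots,i_j,v,\dots,v).$$

A *path* $\pi=(v_0,\dots,v_{k-1})\in[N]^k$ has the labels

$$\ell_0=(0;v_0,\dots,v_0),\qquad \ell_{t+1}=\ell_t[v_{t+1}].$$

All other labels are said to be *off* $\pi$. The last entry of $\ell_t$ is $v_t$. Along a given path, the first $j$ entries of $\ell_t$ depend only on the first $j$ digits of $t$.

For each $j$ with $1\le j<h$, assign distinct polynomials $P_{i_1\dots i_j}$ over $\mathbb F_r$, of degree at most $D$, to the tuples in $[N]^j$. This is possible because $r^{D+1}\ge N^h$. Assign the zero polynomial to the empty tuple. The *addresses* of a label $\ell$ are the empty list $\alpha_0(\ell)$ and the lists

$$\alpha_{j+1}(\ell)=\Big(\alpha_j(\ell),\ \big(t_{j+1},P_{i_1\dots i_j}(t_{j+1})\big)\Big),\qquad 0\le j<h. \tag{6}$$

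Each is obtained by appending one pair to the previous list. The slot of $\ell$ is $\alpha_h(\ell)$. There are at most $kr^{h-1}\le k^2$ addresses of length $h$, and at most $2k^2$ nonempty addresses in all.

Let $E(\ell)$ be the set of addresses obtained from (6), for $0\le j<h$, by replacing $t_{j+1}$ in both places with a larger admissible digit. Every continuation of $\ell$ will visit these addresses.

Now fix a path $\pi$, and let $O$ be the set of nonempty addresses of its labels. It contains one address for each nonempty digit prefix, so $|O|\le2k$. It is also closed under taking nonempty prefixes. For $0\le j<h$, let $c_j(\ell)$ count the addresses of length $j+1$ in $E(\ell)\cap O$. Let $c_h(\ell)$ be $1$ if $\alpha_h(\ell)\in O$ and $0$ otherwise. Put

$$W(\ell)=\sum_{j=0}^{h-1}(D+1)^{h-1-j}c_j(\ell).$$

Since $c_j\le r$, we have $0\le W\le\Lambda$. The next lemma shows that $W$ decreases whenever a stray path enters a slot of $\pi$.

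**Lemma 2** *If $\ell^+=\ell[v]$ is off $\pi$, then $W(\ell^+)+c_h(\ell^+)\le W(\ell)$.*

**Proof.** Let $\ell$ be at time $t$, and let $t$ and $t+1$ share exactly $j$ leading digits. Then $c_l(\ell^+)=c_l(\ell)$ for $l<j$. The addresses of length $j+1$ in $E(\ell^+)$ are those in $E(\ell)$, with $\alpha_{j+1}(\ell^+)$ removed.

If $\alpha_{j+1}(\ell^+)\notin O$, then $c_j$ is unchanged. Prefix closure gives $c_l(\ell^+)=0$ for $j<l\le h$, and the claim follows.

Otherwise, $c_j$ decreases by one. The labels $\ell^+$ and $\ell_{t+1}$ are distinct, and each has constant entries from position $j+1$ onward. They therefore differ within their first $j+1$ entries. Fix $l$ with $j<l<h$, and let $P\ne P'$ be the polynomials assigned to the first $l$ entries of these two labels.

An address counted by $c_l(\ell^+)$ ends in a pair $(u,P(u))$. The only member of $O$ with the same digits ends in $(u,P'(u))$. Thus $u$ is a root of $P-P'$, and $c_l(\ell^+)\le D$. The levels beyond $j$ consequently contribute at most

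$$D\sum_{l=j+1}^{h-1}(D+1)^{h-1-l}+1=(D+1)^{h-1-j}$$

to $W(\ell^+)+c_h(\ell^+)$. This is exactly the decrease at level $j$. □

**Proposition 3** *For some*

$$n\le2^{12}k^2r^2(D+1)^{2h}, \tag{7}$$

*there is a map $\Phi$ from labels to $\mathbb R^n$ with the following property. For every path $\pi$, there is a vector $\theta_\pi$ such that $\psi_\pi(\ell)=\langle\theta_\pi,\Phi(\ell)\rangle$ satisfies:*

1. *$\psi_\pi(\ell_t)=1$ for all $t$, and $\psi_\pi(\ell)\le-1$ for all $\ell$ off $\pi$.*
2. *If $\ell$ is off $\pi$ and at a time $t\le k-2$, then $\psi_\pi(\ell[v])\ge\psi_\pi(\ell)+1/k$ for every $v\in[N]$.*
3. *For every $T\subseteq\{0,\dots,k-2\}$,*
$$\|\theta_\pi\|^2\le23k,\qquad \Big\|\sum_{t\in T}\big(\Phi(\ell_{t+1})-\Phi(\ell_t)\big)\Big\|^2\le5k.$$

**Proof.** Let $\delta=1/(16\Lambda)\le1/64$ and $m=3D/\delta^2$. There are unit vectors $\chi(i)\in\{\pm m^{-1/2}\}^m$, for $i\in[N]^h$, whose pairwise inner products lie in $[-\delta,\delta]$. Indeed, by Hoeffding's inequality, independent random signs fail with probability at most $N^{2h}e^{-m\delta^2/2}=4^De^{-3D/2}<1$.

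For $\ell=(t;i)$, define

$$\Phi(\ell)=\Big(e_t,\quad \mathbf 1_{E(\ell)},\quad e_{\alpha_h(\ell)}\otimes(\chi(i),1)\Big).$$

The first block has one coordinate per time, and the second has one per nonempty address. The third has $m+1$ coordinates per slot. Thus $n\le k^2(m+4)$, which gives (7).

Fix $\pi$, write $\ell_t=(t;i^t)$, and for $\ell$ at time $t$ put

$$U(\ell)=-2+\frac tk-\frac{W(\ell)}\Lambda\in[-3,-1].$$

Define $\theta_\pi$ as follows:

- In the first block, its entry at time $t$ is $-2+t/k$.
- In the second block, its entry at an address of length $j$ in $O$ is $-(D+1)^{h-j}/\Lambda$.
- In the third block, its component in slot $\alpha_h(\ell_t)$ is $\dfrac{1-U(\ell_t)}{1-\delta}\,(\chi(i^t),-\delta)$.

All other entries are zero. Then

$$\psi_\pi(\ell)=U(\ell)+c_h(\ell)\,\big(1-U(\ell_t)\big)\,\frac{\langle\chi(i),\chi(i^t)\rangle-\delta}{1-\delta}.$$

This equals $1$ when $\ell=\ell_t$. Off $\pi$, the fraction lies in $[-4\delta,0]$, and $2\le1-U(\ell_t)\le4$. Hence

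$$U(\ell)-c_h(\ell)/\Lambda\le\psi_\pi(\ell)\le U(\ell)\qquad\text{for $\ell$ off $\pi$}, \tag{8}$$

which proves the first assertion.

If $\ell$ is off $\pi$ and $\ell^+=\ell[v]$ is on $\pi$, the second assertion follows from the first. If both are off $\pi$, then (8) and Lemma 2 give

$$\psi_\pi(\ell^+)\ge-2+\frac{t+1}k-\frac{W(\ell^+)+c_h(\ell^+)}\Lambda\ge U(\ell)+\frac1k\ge\psi_\pi(\ell)+\frac1k.$$

The three blocks of $\theta_\pi$ have squared norms at most $4k$, $2k$, and $17k$. Finally, as $t$ varies, each coordinate of $\Phi(\ell_t)$ equals a constant on one interval of times and vanishes elsewhere. Any sum of its increments is therefore at most that constant in absolute value. Since $E(\ell_t)\subseteq O$, the squares of these constants total at most $k+2k+2k$. □

## 4 A family of hard pairs of operators

All our hard problems take $A$ and $B$ to be the normal cone operators of polyhedra $C_A$ and $C_B$. If $z\in C_A\cap C_B$, then $(z,0)\in S_{\rm e}(A,B)$. Whenever (2) holds, party $B$ has a point $x\in C_B$ within distance $\epsilon$ of $C_A$. We show that such a point reveals the end of a pointer chain, first at moderate accuracy and then at high accuracy.

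**Proposition 4** *Given tables $f_0,\dots,f_{k-1}$, each party can construct, from its own tables, a polyhedron in $\mathbb R^{n+1}$ so that the following hold. The two polyhedra have a common point in the unit ball. Moreover, if $x\in C_B$ and $\operatorname{dist}(x,C_A)\le1/(20k)$, then the last coordinate of $x$ has sign $(-1)^{v_k}$.*

**Proof.** Use variables $(\theta,\xi)\in\mathbb R^n\times\mathbb R$. For every label $\ell=(t;i_1,\dots,i_h)$, the holder of $f_t$ imposes

$$\big\langle\theta,\ \Phi(\ell[f_t(i_h)])-\Phi(\ell)\big\rangle\ge0\qquad\text{if } t\le k-2, \tag{9}$$

$$(-1)^{f_t(i_h)}\xi\ge\langle\theta,\Phi(\ell)\rangle\qquad\text{if } t=k-1. \tag{10}$$

Since $k$ is even, the inequalities (10) belong to $B$. Party $B$ also imposes

$$\langle\theta,\Phi(0;1,\dots,1)\rangle\ge1. \tag{11}$$

Let $\pi=(v_0,\dots,v_{k-1})$ be given by (5), and let $\beta=(-1)^{v_k}$. By Proposition 3, the point $(\theta_\pi,\beta)$ satisfies (9)–(11) and has norm at most $6\sqrt k$.

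Suppose $(\theta,\xi)$ satisfies the inequalities of $B$ and $(\theta',\xi')$ satisfies those of $A$. Let $g$ be the sum of $\Phi(\ell_{t+1})-\Phi(\ell_t)$ over even $t$. The inequalities of $A$ give $\langle\theta',g\rangle\ge0$. Adding those of $B$ along $\pi$, we obtain

$$\beta\xi\ge1+\langle\theta,g\rangle\ge1-\sqrt{5k}\,\|\theta-\theta'\|.$$

Define $C_A$ and $C_B$ by scaling the two feasible sets by $1/(6\sqrt k)$. The claim follows because $6\sqrt5/20<1$. □

To obtain the factor $\log(1/\epsilon)$, we reuse the same coordinates at successively smaller scales. Recursive embedding at smaller scales is also used in [3]. Here it is organized by the quadratic form

$$q(z,w)=\langle z,w\rangle.$$

The set $S_{\rm e}(A,B)$ is the intersection of a set on whose differences $q\ge0$ with a set on whose differences $q\le0$. Finding a point in it thus resembles the clique versus independent set problem of Yannakakis [23]. We next give paths this structure.

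Call two paths *even-compatible* if $v_0=v_0'$ and, for each even $t\le k-2$, the equality $v_t=v_t'$ implies $v_{t+1}=v'_{t+1}$. Define *odd-compatible* in the same way, using odd $t$. Put

$$g_\pi=\sum_{t=0}^{k-2}(-1)^t\big(\Phi(\ell_{t+1})-\Phi(\ell_t)\big).$$

Proposition 3 gives $\langle\theta_\pi,g_\pi\rangle=0$ and $\|(\theta_\pi,g_\pi)\|\le7\sqrt k$.

**Lemma 5** *For distinct paths $\pi,\pi'$, the quantity $\langle\theta_\pi-\theta_{\pi'},g_\pi-g_{\pi'}\rangle$ is at most $-4/k$ if they are even-compatible. It is at least $4/k$ if they are odd-compatible.*

**Proof.** Consider the increments of $\psi_\pi$ along the labels $\ell_t'$ of $\pi'$. Let $S$ be their sum over steps of the compatible parity, and $S'$ their sum over the other steps. A term of $S$ is zero if its step starts on $\pi$, and is at least $1/k$ otherwise. Moreover,

$$S+S'=\psi_\pi(\ell'_{k-1})-1\le0.$$

The paths first separate at a step of the other parity. If this is the last step, then $S+S'\le-2$. If not, the following step starts off $\pi$, and $S\ge1/k$. In both cases,

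$$S-S'=2S-(S+S')\ge2/k.$$

Thus $\langle\theta_\pi,g_{\pi'}\rangle\ge2/k$ in the even case, and $\langle\theta_\pi,g_{\pi'}\rangle\le-2/k$ in the odd case. The same holds with $\pi$ and $\pi'$ exchanged. Expanding the inner product completes the proof. □

We convert these inequalities into a convex problem using the lifting $p\mapsto(p,q(p))$, which underlies the convex representations of monotone operators originating in [6]. For a finitely supported probability measure $\nu$ on the unit ball, with mean $\bar p$, write $\Delta(\nu)=\mathbb E\,q(p)-q(\bar p)$. For independent $p,p'\sim\nu$ and any fixed $p_0$, expansion gives

$$\mathbb E\,q(p-p')=2\Delta(\nu),\qquad \mathbb E\,q(p-p_0)=\Delta(\nu)+q(\bar p-p_0). \tag{12}$$

Since $\|\nabla q(p)\|=\|p\|$, any two such measures also satisfy

$$|\Delta(\nu)-\Delta(\nu')|\le2\,\big\|\mathbb E_\nu(p,q(p))-\mathbb E_{\nu'}(p,q(p))\big\|. \tag{13}$$

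**Proposition 6** *Let $M\ge1$, $K=M(k-1)$, and $\gamma=1/(392k^2)$. Given tables $f_0,\dots,f_{K-1}$, each party can construct, from its own tables, a polytope in $\mathbb R^{2n+1}$ so that the following hold. The two polytopes have a common point in the unit ball. Moreover, party $B$ can determine $v_K$ from any $x\in C_B$ with $\operatorname{dist}(x,C_A)\le\epsilon$, provided that $\epsilon\le\gamma^{4M}/3$.*

**Proof.** Cut any sequence $\Pi\in[N]^{K+1}$ starting at $1$ into paths $\pi_0,\dots,\pi_{M-1}$, each beginning at the last state of its predecessor. Define

$$Q(\Pi)=\frac1{14\sqrt k}\sum_{j=0}^{M-1}\gamma^j\big(\theta_{\pi_j},(-1)^jg_{\pi_j}\big).$$

Then $\|Q(\Pi)\|\le1$. Let $\mathcal A$ and $\mathcal B$ be the sets of sequences that obey the tables of $A$ and of $B$, respectively. Their only common member is the true chain $\Pi^*$.

Suppose two distinct sequences obey the tables of the same party, and first differ in their $j$th paths. The difference of their images under $Q$ is $\gamma^j(u+u')$, where $u$ comes from the $j$th terms, $\|u\|\le1$, and $\|u'\|\le2\gamma$.

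Since $k-1$ is odd, party $A$ holds the even steps of $\pi_j$ when $j$ is even, and its odd steps when $j$ is odd. Lemma 5 and the factor $(-1)^j$ therefore give $q(u)\le-8\gamma$ for two members of $\mathcal A$, and $q(u)\ge8\gamma$ for two members of $\mathcal B$. Also, $|q(u+u')-q(u)|\le4\gamma$. With $\mu=\gamma^{2M}$, we conclude that

$$q\big(Q(\Pi)-Q(\Pi')\big)\ \begin{cases}\le-4\mu&\text{for distinct }\Pi,\Pi'\in\mathcal A,\\ \ge4\mu&\text{for distinct }\Pi,\Pi'\in\mathcal B.\end{cases} \tag{14}$$

Define

$$C_A=\tfrac12\operatorname{conv}\{(Q(\Pi),q(Q(\Pi)))\mid\Pi\in\mathcal A\},$$

and define $C_B$ likewise. Both lie in the unit ball and contain the point belonging to $\Pi^*$.

Let $x\in C_B$ and $y\in C_A$ satisfy $\|x-y\|\le\epsilon$. Represent them by probability measures on $\mathcal B$ and $\mathcal A$. Let $\rho_B$ and $\rho_A$ be the probabilities that two independent samples from the respective measure differ. By (12)–(14),

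$$2\mu(\rho_A+\rho_B)\le4\epsilon.$$

Let $\Pi_A$ and $\Pi_B$ be atoms of largest mass. Their masses are at least $1-\rho_A$ and $1-\rho_B$. Hence

$$\|Q(\Pi_A)-Q(\Pi_B)\|\le2\epsilon+2\rho_A+2\rho_B\le5\epsilon/\mu.$$

If $\Pi_B\ne\Pi^*$, then (14) gives

$$4\mu\le q\big(Q(\Pi_B)-Q(\Pi^*)\big)-q\big(Q(\Pi_A)-Q(\Pi^*)\big)\le10\epsilon/\mu,$$

contradicting $\epsilon\le\mu^2/3$. Party $B$ therefore recovers $\Pi^*$ by choosing any representation of $x$ and taking its largest atom. □

It remains to choose the parameters. The following is our main result.

**Proposition 7** *There are absolute constants $c>0$ and $d_0$ with the following property. Suppose $d\ge d_0$, $0<\epsilon\le1/40$, and $s\ge d\log(1/\epsilon)$, and suppose the number $k_*$ in (3) is at least $2$. Then*

$$\mathcal R(d,\epsilon,s)\ge c\min\left\{\frac1\epsilon,\ k_*\,\frac{\log(d/\epsilon)}{\log d}\right\}.$$

*The bound holds even when $A$ and $B$ are restricted to normal cone operators of polyhedra.*

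**Proof.** Let $X=\sqrt{\log d\log\log s}$ and $r=2^{\lceil X\rceil}$. The condition $k_*\ge2$ implies $\log\log s\le X$. Take any power of two $k$ with $2\le k\le k_*$. For large $d$,

$$h\le1+\frac{\log d}X,\qquad D+1\le(\log s)^3,$$

so $(D+1)^{2h}\le2^{12X}$. By (7), once $X\ge8$ we have

$$2n+1\le2^{16}k^22^{14X}\le k^22^{16X}\le d.$$

Both constructions therefore fit in $\mathbb R^d$ after adding zero coordinates.

First let $k$ be the largest power of two not exceeding $\min\{k_*,1/(20\epsilon)\}$. Proposition 4 and Lemma 1 give

$$\mathcal R(d,\epsilon,s)\ge k-1\ge\tfrac14\min\{k_*,1/(20\epsilon)\}. \tag{15}$$

Now set $M=\lfloor\log(1/\epsilon)/(5\log d)\rfloor$. If $M<4$, then (15) proves the claim. Otherwise, let $k$ be the largest power of two not exceeding $k_*$. Since $392k^2\le d$, we have $\epsilon\le d^{-5M}\le\gamma^{4M}/3$. Also, $M(k-1)\le s$. Proposition 6 and Lemma 1 yield

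$$\mathcal R(d,\epsilon,s)\ge M(k-1)-1\ge Mk_*/8,$$

which again proves the claim. □

## 5 Matching methods and special cases

### 5.1 Resolvent and barrier methods

The upper bound combines known techniques. We give the argument to verify that they fit Algorithm 1, including its limit on message length.

**Proposition 8** *There is an absolute constant $C$ such that, for $0<\epsilon\le1/40$ and $s\ge Cd^2\log(d/\epsilon)$, a deterministic protocol achieves (2) in at most $C\min\{1/\epsilon,\sqrt d\log(d/\epsilon)\}$ rounds.*

**Proof.** Write $J_A=(I+A)^{-1}$ and $J_B=(I+B)^{-1}$. The map $T=(2J_A-I)(2J_B-I)$ is nonexpansive. It fixes $z+w$ for each $(z,w)\in S_{\rm e}(A,B)$, and so has a fixed point $\zeta^*$ of norm at most $\sqrt2$. By Lieder's theorem [10], the iteration $\zeta_0=0$, $\zeta_{j+1}=\frac{j+1}{j+2}T\zeta_j$ satisfies

$$\|\zeta_j-T\zeta_j\|\le\frac{2\|\zeta^*\|}{j+1}.$$

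The graph points given by $x=J_B\zeta_j$, $b=\zeta_j-x$, $y=J_A(x-b)$, and $a=x-b-y$ satisfy

$$a+b=x-y=\tfrac12(\zeta_j-T\zeta_j).$$

Take $j=\lceil4/\epsilon\rceil$, and round each transmitted vector with error at most $\epsilon^2/100$. By nonexpansiveness, these errors at most add, and (2) holds. The vectors are bounded, so each message needs $O(d\log(d/\epsilon))$ bits.

For the second bound, let $C_B$ be the convex hull of the points $(p,q(p))$ with $p\in\operatorname{Gph}(B)$ and $\|p\|\le1$. Define $C_A$ in the same way from $\operatorname{Gph}(-A)$. These compact sets intersect. Put $\delta=\epsilon^2/36$. By Lemma 11 in Appendix A, the parties can agree on a point within $\delta$ of both sets in $O(\sqrt d\log(d/\epsilon))$ rounds.

Each party represents the nearest point of its own set by a finitely supported measure, $\nu_A$ or $\nu_B$. Monotonicity and (12) give $\Delta(\nu_A)\le0\le\Delta(\nu_B)$. By (13), both numbers have absolute value at most $4\delta$.

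Let $(\bar z,\bar w)$ be the mean of $\nu_B$, and choose $(x,b)\in\operatorname{Gph}(B)$ with $x+b=\bar z+\bar w$. The second identity in (12) gives

$$0\le\Delta(\nu_B)-\|\bar z-x\|^2.$$

Thus $\|x-\bar z\|=\|b-\bar w\|\le2\sqrt\delta$. Similarly, let $(\bar z',\bar w')$ be the mean of $\nu_A$, and choose $(y,a)\in\operatorname{Gph}(A)$ with $y+a=\bar z'-\bar w'$. Then $\|y-\bar z'\|=\|a+\bar w'\|\le2\sqrt\delta$. Both residuals in (2) are therefore at most $4\sqrt\delta+2\delta\le\epsilon$. □

The second protocol makes full use of unrestricted local computation, and we make no claim about its arithmetic cost.

### 5.2 Linear programming in a stream

In the streaming model, an algorithm reads the constraints of a linear program sequentially and may make several passes over them. Using the barrier of Lee and Sidford [9], Liu et al. [12] solve linear programs in $d$ variables to accuracy $\epsilon$ with $\tilde O(d^2)$ memory and $\tilde O(\sqrt d\log(1/\epsilon))$ passes. No polynomial amount of memory improves the exponent $1/2$.

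**Corollary 9** *For every $\eta\in(0,1/2)$ and every integer $\kappa\ge2$, there is a constant $C$ such that the following holds for all sufficiently large $d$. Consider systems of at most $d^C$ linear inequalities in $d$ variables, with all data in $\{0,\pm1\}$ and a solution in $[-2,2]^d$. Suppose a randomized streaming algorithm with $d^\kappa$ bits of memory finds, with probability at least $2/3$ on each such system, a point violating no inequality by more than $1/d$. Then it makes at least $d^{1/2-\eta}$ passes in the worst case.*

**Proof.** Take $s=d^\kappa$ and $r=2^{\lceil(\eta/4)\log d\rceil}$. Let $k$ be the largest power of two not exceeding $d^{(1-\eta)/2}$. Then $h\le1+2/\eta$, and (7) gives $n+1\le d$ for large $d$. The system (9)–(11) has $kN^h+1\le d^C$ inequalities.

Rescale the variables so that the entries $\pm m^{-1/2}$ of $\Phi$ become $\pm1$. Labels at different times use different slots, so all coefficients then lie in $\{0,\pm1\}$. The rescaled solution $(\theta_\pi,\beta)$ lies in $[-2,2]^{n+1}$. For any point with violations at most $1/d$, adding the $k+1$ inequalities along the true path gives

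$$\beta\xi\ge1-(k+1)/d>0.$$

List the inequalities of $A$ before those of $B$. By exchanging the memory contents, the parties simulate each pass in two rounds. Lemma 1 therefore requires at least $(k-1)/2\ge d^{1/2-\eta}$ passes. □

### 5.3 Smooth convex minimization

The polyhedra of Proposition 4 also give a bound with the square-root dependence on conditioning found in [1], without a structural assumption on the method.

**Corollary 10** *Let $d\ge d_0$, $s\ge d$, $k_*\ge2$, and $\kappa\ge160^2$. Suppose each party holds a $(1/\kappa)$-strongly convex function on $\mathbb R^d$ with $2$-Lipschitz gradient, and that their sum has its minimizer in the unit ball. Any protocol with $s$-bit messages that gives party $B$ a point of objective error at most $1/\kappa$, with probability at least $2/3$, needs $\Omega(\min\{\sqrt\kappa,k_*\})$ rounds in the worst case.*

**Proof.** Put $\epsilon=4/\sqrt\kappa$, and take the polyhedra used for (15). That argument requires only $s\ge d$. Give the holder of each polyhedron $C$ the function

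$$\tfrac12\operatorname{dist}(z,C)^2+\tfrac1{2\kappa}\|z\|^2.$$

The minimum of the sum is at most $1/\kappa$, so its minimizer lies in the unit ball. A point with objective value at most $2/\kappa$ lies within $2/\sqrt\kappa$ of both polyhedra. Its projection onto $C_B$ is therefore within $\epsilon$ of $C_A$. Proposition 4 and Lemma 1 now apply as in (15). □

We do not know whether the subpolynomial gap in (4) can be reduced to a power of $\log d$ for polynomial message lengths. Also, our factor $\log(1/\epsilon)$ relies on polytopes described by exponentially many points. Corollary 9 does not establish that factor for polynomially many constraints.

## A Path following with finite messages

**Lemma 11** *Suppose the parties hold intersecting compact convex subsets $C_A,C_B$ of the ball of radius $2$ about the origin in $\mathbb R^n$. For $0<\delta\le1/2$, they can agree on a point within $\delta$ of both sets in $O(\sqrt n\log(n/\delta))$ rounds, using messages of $O(n^2\log(n/\delta))$ bits.*

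**Proof.** For each set $C$, consider the convex body

$$\{(u,\sigma)\mid\operatorname{dist}(u,C)\le\sigma\le6\}.$$

It contains the unit ball about $\xi_0=(0,5)$ and lies in the ball of radius $10$ about the origin. The minimum of $\sigma$ over the intersection of the two bodies is zero. Every convex body in $\mathbb R^{n+1}$ has a self-concordant barrier with parameter $O(n)$ [16, Section 2.5]. Let each party choose one. Their sum $F$ is a barrier for the intersection, with parameter $\vartheta=O(n)$.

Let $\|\cdot\|_\xi$ be the norm defined by $\nabla^2F(\xi)$, and put $\lambda(\xi,g)=\|\nabla F(\xi)-g\|_\xi^*$. We use the following standard facts [15, Chapter 4], specialized to these bodies:

- One has $\|\nabla F(\xi)\|_\xi^*\le\sqrt\vartheta$, $\nabla^2F\succeq I/100$, and $\|\nabla F(\xi_0)\|\le\vartheta$.
- If $\lambda\le1/4$, a Newton step for $F-\langle g,\cdot\rangle$ gives $\lambda\le1/9$.
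- If $\lambda(\xi,-\tau e_\sigma)\le1/8$ with $\tau>0$, then the last coordinate of $\xi$ is at most $2\vartheta/\tau$.

Start at $\xi_0$ with $g=\nabla F(\xi_0)$. Repeatedly multiply $g$ by $1-1/(16\sqrt\vartheta)$ until $\|g\|\le1/160$. Then replace $g$ by $-e_\sigma/160$, and repeatedly multiply it by $1+1/(16\sqrt\vartheta)$ until $\|g\|\ge2\vartheta/\delta$. Take one Newton step after each change.

When $\lambda\le1/8$, each change increases $\lambda$ by at most $1/8$, and the Newton step restores $\lambda\le1/9$. After $O(\sqrt n\log(n/\delta))$ steps, we have $\sigma\le\delta$. Each step needs one exchange of gradients and Hessians.

It remains to bound the precision. Let $\xi$ be an iterate, let $\|\xi'-\xi_0\|\le1/2$, and put $t=\|\xi'-\xi\|_\xi$. Self-concordance and $\lambda\le1/4$ give

$$\tfrac34t-\ln(1+t)\le F(\xi')-F(\xi)-\langle g,\xi'-\xi\rangle=O(\vartheta/\delta).$$

Here we used the barrier bound $F(\xi')\le F(\xi_0)+\vartheta\ln2$ and the convexity bound $F(\xi)\ge F(\xi_0)-20\vartheta$. Since $\xi'$ ranges over a ball of radius $1/2$, it follows that $\|\nabla^2F(\xi)\|=O(\vartheta^2/\delta^2)$.

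Each party's Hessian and gradient are therefore bounded by a polynomial in $n/\delta$, while $\nabla^2F\succeq I/100$. Rounding each entry to $O(\log(n/\delta))$ bits changes the initial value of $\lambda$, and each Newton step in its local norm, by less than any prescribed absolute constant. The margin between $1/9$ and $1/8$ absorbs these errors. Both parties use the same rounded data, so they compute identical iterates. □
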